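\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{pro}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\title[Alternating star cumulants of unitary operators]{Alternating star cumulants: explicit formulas for unitary operators and uniform asymptotics for the free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the alternating star cumulants, of even and of odd lengths, of an arbitrary unitary operator in a tracial noncommutative probability space. Each of them is a single Taylor coefficient, which is explicit in terms of the $S$-transform when the operator has nonzero trace. For the free unitary Brownian motion, we obtain sums of Laguerre polynomials and prove that, up to alternating signs, they are the moments of positive densities on a bounded interval. We also find their asymptotics for large length $n$, with a relative error $O(1/n)$ which is uniform in time. Finally, we give estimates, uniform in the length, for all unitaries whose first moment is small and whose second moment stays away from the unit circle. It follows that, along any free unitary L\'evy process other than a deterministic rotation, the alternating cumulant of length $2n$ approaches its Haar value at a time proportional to $\log n$, with a Gumbel profile.
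\end{abstract}

\maketitle

\section{Introduction}
Free cumulants are the coordinates in which Voiculescu's freeness becomes a vanishing condition (\cite{NS}). For an operator which is not self-adjoint, one needs its star cumulants, whose entries are chosen among the operator and its adjoint. Let $u$ be a unitary element of a von Neumann algebra $\mathscr A$ with a tracial state $\phi$. This paper deals with its alternating star cumulants
\[
g_n(u):=\kappa_{2n}(u,u^\star,\dots,u,u^\star),\quad n\ge1,\qquad
h_n(u):=\kappa_{2n+1}(u,u^\star,\dots,u,u^\star,u),\quad n\ge0 .
\]
When $u$ is a Haar unitary, $g_n(u)=(-1)^{n-1}C_{n-1}$ is a signed Catalan number, and the alternating words of even length are the only ones with a nonzero cumulant. This fact is the starting point of the theory of $R$-diagonal operators (\cite{NS}, Lecture 15).

Biane's free unitary Brownian motion $(u_t)_{t\ge0}$ joins the identity to a Haar unitary (\cite{Bia}). Demni, Guay-Paquet and Nica \cite{DGPN} studied its star cumulants. They found a Burgers-type equation for the generating series of $(g_n(u_t))_{n\geq 1}$, and they determined the first correction to the Haar values when the word is fixed and $t\to\infty$. Demni \cite[Proposition 3.1]{Dem} then expanded the inverse of the characteristic map of that equation in Laguerre polynomials. The time derivative of $g_n(u_t)$ is a quadratic expression in the resulting coefficients, and the odd cumulants follow inductively from (\cite[Proposition 3.3]{Dem})
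\begin{equation}\label{Rec}
\sum_{j=0}^{n-1}h_j(u_t)h_{n-1-j}(u_t)=\frac1n\frac{d}{dt}g_n(u_t).
\end{equation}
This approach relies on the Brownian dynamics. The expressions it produces involve cancellations which hide both the sign and the size of the cumulants.

Related moments were computed by Demni and Hamdi. In \cite{DH1}, they obtained the odd alternating moments of the compression of $u_t$ by a free projection of trace $1/2$. In \cite{DH2}, they identified this compression in distribution with the average of two free copies of $u_t$, whose radial part is described by $u_{2t}$ (see also \cite{DHH}). For general unitaries, the alternating cumulants are encoded implicitly in the quaternionic transforms studied by G\"orlich and Jarosz \cite{GJ}.

We improve on Demni's formula in three ways. First, we remove the Brownian assumption. Theorem \ref{Main} states that for every unitary $u$,
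\[
g_n(u)=\frac{(-1)^{n-1}}{2(2n-1)}\,[\xi^n]\,\frac{(1+\xi)^{2n}}{H(\xi)^{2n-1}},
\]
where $H$ is the Herglotz transform of the distribution of $v^\star u$ and $v$ is a free copy of $u$. It also gives a companion formula for $h_n(u)$. The proof uses the difference $u-v$ in place of the sum considered in \cite{DH2}. All odd cumulants of the difference vanish, so one can argue as for the determining sequences of even and $R$-diagonal elements in \cite{NS}. When $\phi(u)\neq0$, the formulas become explicit in the $S$-transform. For $u=u_t$, they express $g_n$ and $h_n$ directly through Laguerre polynomials, with no convolution, integration or recursion left to perform.

Second, we determine the sign and the size of these cumulants in the Brownian case. For every $t>0$, the sequences $(-1)^{n-1}g_n(u_t)$ and $(-1)^nh_n(u_t)$ are the moments of positive densities on an interval $(0,\Lambda_t)$, where $\Lambda_t$ is the minimum of an elementary function (Theorem \ref{Mom}). Both are equivalent to explicit multiples of $n^{-3/2}\Lambda_t^n$, with a relative error $O(1/n)$ which is uniform over all $t>0$ (Theorem \ref{Asy}).

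Third, we describe the approach to the Haar values uniformly in the length, for all unitaries with $|\phi(u^2)|\le1-\delta$ and $|\phi(u)|$ small in terms of $\delta$ (Theorem \ref{Haar}). This yields a cutoff for every free unitary L\'evy process which is not a deterministic rotation (Corollary \ref{Gum}). In the Brownian case it reads
\[
\lim_{n\to\infty}\frac{g_n(u_{\log(4n)+y})}{(-1)^{n-1}C_{n-1}}=\exp(-e^{-y}),\qquad y\in\mathbb R .
\]

The next section collects the standard results on which the proofs depend.

\section{Reminder: free cumulants, Laguerre polynomials and Lagrange inversion}
\subsection{Free probability theory}
The facts below on cumulants and transforms are proved in \cite{NS}, Lectures 11, 16 and 18. The free cumulants $\kappa_r:\mathscr A^r\to\mathbb C$ are multilinear. They are invariant under cyclic permutations, since $\phi$ is a trace. A cumulant with entries in two free subalgebras vanishes as soon as both are represented. Sorting the noncrossing partitions in the moment-cumulant formula by the block of $1$ gives
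\begin{equation}\label{Block}
\phi(a_1\cdots a_m)=\sum_{r=1}^m\ \sum_{1=i_1<\dots<i_r\le m}\kappa_r(a_{i_1},\dots,a_{i_r})\prod_{j=1}^r\phi(a_{i_j+1}\cdots a_{i_{j+1}-1}),
\end{equation}
where $i_{r+1}:=m+1$. The $r$ possibly empty words in the last product will be called the gaps.

For $a\in\mathscr A$, set $\psi_a(z):=\sum_{k\ge1}\phi(a^k)z^k$ and $R_a(z):=\sum_{k\ge1}\kappa_k(a,\dots,a)z^k$. If $\phi(a)\ne0$, the $S$-transform $S_a$ is holomorphic near $0$ and satisfies
\begin{equation}\label{Str}
\psi_a^{-1}(\zeta)=\frac{\zeta}{1+\zeta}S_a(\zeta),\qquad R_a^{-1}(\zeta)=\zeta S_a(\zeta).
\end{equation}
Moreover, $S_{ab}=S_aS_b$ when $a,b$ are free and have nonzero traces. For a power series $f$, we write $\bar f(z):=\overline{f(\bar z)}$. Thus $S_{a^\star}=\bar S_a$.

By Bercovici and Voiculescu \cite{BV}, the marginals of a free unitary L\'evy process $(\ell_t)_{t\ge0}$ starting at ${\bf 1}$ satisfy
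\begin{equation}\label{LK}
S_{\ell_t}=e^{t\Psi},\qquad \Psi(\zeta)=i\gamma+\int_{\mathbb T}\frac{1+\zeta+\zeta z}{1+\zeta-\zeta z}\,\Pi(dz),
\end{equation}
where $\gamma\in\mathbb R$ and $\Pi$ is a finite positive measure on the unit circle $\mathbb T$. The case $\Pi=0$ is a deterministic rotation. The free unitary Brownian motion corresponds to $\gamma=0$ and $\Pi=\delta_1/2$ (\cite{Bia}), that is,
\begin{equation}\label{SBM}
S_{u_t}(\zeta)=e^{t(\zeta+1/2)}.
\end{equation}

\subsection{Special functions and Lagrange inversion}
We write $[z^k]f$ for the coefficient of $z^k$ in $f$, and $(a)_m:=a(a+1)\cdots(a+m-1)$, with $(a)_0:=1$. The Catalan numbers satisfy
\begin{equation}\label{Cat}
C_{n-1}=\frac1{2(2n-1)}\binom{2n}{n},\qquad C_n=\frac1{2n+1}\binom{2n+1}{n}.
\end{equation}
The Laguerre polynomials are given by $L_j^{(\alpha)}(x)=[\zeta^j](1+\zeta)^{j+\alpha}e^{-x\zeta}$. Expanding $(1+2\zeta)^{-2n}$, we get
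\begin{equation}\label{Lag}
\mathcal P_k^{(n,\alpha)}(x):=[\zeta^k]\frac{(1+\zeta)^{k+\alpha}e^{-x\zeta}}{(1+2\zeta)^{2n}}
=\sum_{m=0}^k(-2)^m\frac{(2n)_m}{m!}L_{k-m}^{(m+\alpha)}(x).
\end{equation}

We use the Lagrange inversion formula in the following form (\cite[Section 2.1]{Ges}). Let $\rho$ be a power series with $\rho(0)\neq0$, let $\eta(s)$ solve $\eta=s\rho(\eta)$, and let $f$ be a Laurent series with finitely many negative powers. Then
\begin{equation}\label{LI}
[s^m]f(\eta(s))=\frac1m[\eta^{m-1}]\,f'(\eta)\rho(\eta)^m,\qquad m\ge1 .
\end{equation}

\section{Alternating star cumulants of a unitary operator}
Let $u\in\mathscr A$ be unitary. Enlarging $\mathscr A$ if necessary, choose a unitary $v$ which is $\star$-free from $u$ and has the same distribution. Set
\[
H(\xi):=1+2\sum_{k\ge1}\phi\big((v^\star u)^k\big)\xi^k,\qquad
A(\xi):=\sum_{k\ge0}\phi\big(u(v^\star u)^k\big)\xi^k,\qquad B:=A+2\xi A'.
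\]
The pairs $(u,v)$ and $(v,u)$ have the same $\star$-distribution. Hence $v^\star u$ is distributed as its adjoint, and $H$ has real coefficients.

\begin{thrm}\label{Main}
For every unitary $u$,
\begin{align}
g_n(u)&=\frac{(-1)^{n-1}}{2(2n-1)}\,[\xi^n]\,\frac{(1+\xi)^{2n}}{H(\xi)^{2n-1}},&& n\ge1,\label{Even}\\
h_n(u)&=\frac{(-1)^{n}}{2n+1}\,[\xi^n]\,\frac{(1+\xi)^{2n+1}B(\xi)}{H(\xi)^{2n+1}},&& n\ge0.\label{Odd}
\end{align}
\end{thrm}

\begin{proof}
Put $d:=u-v$ and consider the following series, all of which converge near the origin:
\begin{align*}
G(z)&:=\sum_{n\ge1}g_n(u)z^n,& h(z)&:=\sum_{n\ge0}h_n(u)z^n,\\
M(y)&:=\sum_{k\ge0}\phi\big((d^\star d)^k\big)y^k,& N(y)&:=\sum_{k\ge0}\phi\big(u(d^\star d)^k\big)y^k.
\end{align*}
Multilinearity, cyclic invariance and the vanishing of mixed cumulants give
\[
\kappa_{2j}(d^\star,d,\dots,d^\star,d)=2g_j(u),\qquad \kappa_{2j+1}(u,d^\star,d,\dots,d^\star,d)=h_j(u).
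\]
Apply \eqref{Block} to the words $(d^\star d)^k$ and $u(d^\star d)^k$. Every gap is an alternating word in $d,d^\star$. A gap of odd length has trace zero, because $d$ and $-d$ have the same $\star$-distribution. A gap of length $2p$ has trace $\phi((d^\star d)^p)$. When all gaps have even length, $i_j$ has the parity of $j$, and $r$ has the parity of the length of the word. So only the cumulants displayed above occur, and
\begin{equation}\label{MN}
M(y)=1+2G\big(yM(y)^2\big),\qquad N(y)=M(y)\,h\big(yM(y)^2\big).
\end{equation}

Next, let $V:=v^\star u$, so that $d^\star d=2-V-V^{-1}$. With $y=-\xi/(1-\xi)^2$ and $\xi$ small,
\[
(1-y\,d^\star d)^{-1}=(1-\xi)^2(1-\xi V)^{-1}(1-\xi V^{-1})^{-1}=\frac{1-\xi}{1+\xi}\sum_{k\in\mathbb Z}\xi^{|k|}V^k .
\]
For $k\ge1$, exchanging $u$ and $v$ shows that $\phi(V^{-k})=\phi(V^k)$ and that
\[
\phi(uV^{-k})=\phi\big(v(u^\star v)^{k-1}\big)=\phi(uV^{k-1}).
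\]
Therefore $M(y)=(1-\xi)H(\xi)/(1+\xi)$ and $N(y)=(1-\xi)A(\xi)$. Thus \eqref{MN} becomes
\begin{equation}\label{Par}
1+2G(-x)=\frac{1-\xi}{1+\xi}H(\xi),\qquad h(-x)=\frac{(1+\xi)A(\xi)}{H(\xi)},\qquad x:=\frac{\xi H(\xi)^2}{(1+\xi)^2}.
\end{equation}

Finally, write $\xi=\eta^2$, $\rho(\eta):=(1+\eta^2)/H(\eta^2)$ and $s:=\eta/\rho(\eta)$. Then $x=s^2$, and \eqref{Par} reads
\[
\frac{1+2G(-s^2)}{s}=\frac1\eta-\eta,\qquad s\,h(-s^2)=\eta A(\eta^2).
\]
The derivatives of the right-hand sides with respect to $\eta$ are $-(1+\xi)/\xi$ and $B(\xi)$. Applying \eqref{LI} with $m=2n-1$ and with $m=2n+1$ gives \eqref{Even} and \eqref{Odd}.
\end{proof}

If $\phi(u)=0$, then $H=1$ and $A=0$ by the definition of freeness. The alternating cumulants of $u$ are then those of a Haar unitary. Otherwise, they can be read from the $S$-transform.

\begin{pro}\label{ProS}
Assume $\phi(u)\ne0$, write $S:=S_u$ and set
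\[
E(\zeta):=1+\frac{\zeta(1+\zeta)}{1+2\zeta}\left(\frac{\bar S'(\zeta)}{\bar S(\zeta)}-\frac{S'(\zeta)}{S(\zeta)}\right).
\]
Then
\begin{align*}
g_n(u)&=(-1)^{n-1}C_{n-1}+(-1)^n\sum_{k=1}^n\frac1k\binom{2n}{n-k}[\zeta^{k-1}]\frac{(1+\zeta)^k}{(1+2\zeta)^{2n}S(\zeta)^k\bar S(\zeta)^k},\\
h_n(u)&=\frac{(-1)^n}{2n+1}\sum_{k=0}^n\binom{2n+1}{n-k}[\zeta^{k}]\frac{(1+\zeta)^kE(\zeta)}{(1+2\zeta)^{2n}S(\zeta)^{k+1}\bar S(\zeta)^k}.
\end{align*}
\end{pro}

\begin{proof}
Let $\zeta:=\psi_{v^\star u}(\xi)$. We claim that near the origin
\begin{equation}\label{HA}
H(\xi)=1+2\zeta,\qquad \xi=\frac{\zeta}{1+\zeta}S(\zeta)\bar S(\zeta),\qquad A(\xi)=\frac{1+\zeta}{S(\zeta)}.
\end{equation}
The first identity is the definition of $H$. The second is the multiplicativity of the $S$-transform. For the third, apply \eqref{Block} to $(v^\star u)^k$. Only the terms in which all selected letters equal $v^\star$ survive, and their gaps have the form $u(v^\star u)^p$. Hence $\zeta=R_{v^\star}(\xi A(\xi))$. By \eqref{Str}, this means $\xi A(\xi)=\zeta\bar S(\zeta)$, which proves the claim.

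For $k\geq1$, formulas \eqref{LI} and \eqref{HA} give
\[
[\xi^k]H(\xi)^{1-2n}=-\frac{2(2n-1)}{k}[\zeta^{k-1}]\frac{(1+\zeta)^k}{(1+2\zeta)^{2n}S^k\bar S^k}.
\]
Moreover, $\xi A^2=\zeta(1+\zeta)\bar S/S$. Taking logarithmic differentials,
\[
\frac{B}{\xi A}\,d\xi=\frac{(1+2\zeta)E}{\zeta(1+\zeta)}\,d\zeta .
\]
A change of variable in the residue then gives, for $k\ge0$,
\[
[\xi^k]\frac{B}{H^{2n+1}}=\operatorname*{Res}_{\zeta=0}\frac{A\,E\,d\zeta}{\xi^k(1+2\zeta)^{2n}\zeta(1+\zeta)}
=[\zeta^k]\frac{(1+\zeta)^kE}{(1+2\zeta)^{2n}S^{k+1}\bar S^k}.
\]
It remains to expand the powers of $1+\xi$ in Theorem \ref{Main} and to use \eqref{Cat}.
\end{proof}

By \eqref{LK}, the proposition covers all free unitary L\'evy processes. In the Brownian case $E=1$, and \eqref{SBM} and \eqref{Lag} give the following.

\begin{cor}\label{CorBM}
For every $t\ge0$,
\begin{align*}
g_n(u_t)&=(-1)^{n-1}C_{n-1}+(-1)^n\sum_{k=1}^n\binom{2n}{n-k}\frac{e^{-kt}}{k}\,\mathcal P_{k-1}^{(n,1)}(2kt),\\
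h_n(u_t)&=\frac{(-1)^n}{2n+1}\sum_{k=0}^n\binom{2n+1}{n-k}e^{-(2k+1)t/2}\,\mathcal P_k^{(n,0)}\big((2k+1)t\big).
\end{align*}
\end{cor}

\begin{remark}
The polynomial $\mathcal P_{k-1}^{(n,1)}(2kt)$ is the one denoted $P_{k-1}^{(n)}(t)$ in \cite[Proposition 3.1]{Dem}. There it describes the inverse of the characteristic map; here it gives the cumulant itself. The first nontrivial cases are
\[
g_2(u_t)=-1+4e^{-t}-(3+2t)e^{-2t},\qquad h_1(u_t)=-e^{-t/2}+(1+t)e^{-3t/2},
\]
in agreement with \cite[Example 3.2]{DGPN}.
\end{remark}

\section{Moment representation for the free unitary Brownian motion}
For $w\in\mathbb C$, let $c^2=1+4w$ and set
\[
Y(t,w):=\cosh\frac{tc}2-\frac1c\sinh\frac{tc}2,\qquad Z(t,w):=\frac{2w}{c}\sinh\frac{tc}{2}.
\]
Both functions are even in $c$, hence entire in $w$. We fix $t>0$ and often omit it from the notation. A dot denotes $\partial_t$ and a prime denotes $\partial_w$. Direct differentiation gives
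\begin{equation}\label{Sys}
\dot Y=Z-\frac Y2,\qquad \dot Z=wY+\frac Z2,\qquad Y(0,w)=1,\quad Z(0,w)=0 .
\end{equation}

For $u=u_t$, take $c=1+2\zeta$ in \eqref{HA}. Then
\[
H=c,\qquad \xi=\frac{c-1}{c+1}e^{tc},\qquad A=\frac{c+1}2e^{-tc/2},
\]
whence
\begin{equation}\label{Dict}
\xi A^2=w,\qquad (1+\xi)A=cY,\qquad (1-\xi)A=-2\dot Y.
\end{equation}
Substituting in \eqref{Par}, we obtain for $w$ near $0$
\begin{equation}\label{ParBM}
\sum_{n\ge1}(-1)^{n-1}g_n(u_t)x^n=\frac{Z(w)}{Y(w)},\qquad
\sum_{n\ge0}(-1)^nh_n(u_t)x^n=Y(w),
\end{equation}
where
\[
x=X(w):=\frac{w}{Y(w)^2}.
\]
We shall invert $X$ globally. We first locate the zeros of $Y$.

\begin{lem}\label{LemY}
There is an infinite sequence $0<\lambda_1\le\lambda_2\le\cdots$, depending on $t$, such that $\sum_j1/\lambda_j<\infty$ and
\begin{equation}\label{Prod}
Y(w)=e^{-t/2}\prod_{j\ge1}\left(1+\frac w{\lambda_j}\right).
\end{equation}
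Moreover, $\Im(Z/Y)>0$ on the upper half-plane $\mathbb C^+$, and
\begin{equation}\label{Wr}
\left(\frac ZY\right)'=\frac{I}{Y^2},\qquad I(w):=\int_0^tY(s,w)^2\,ds .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{Sys}, $\partial_t(Z\overline Y)=w|Y|^2+|Z|^2$. Therefore
\[
Z(t,w)\overline{Y(t,w)}=w\int_0^t|Y(s,w)|^2ds+\int_0^t|Z(s,w)|^2ds .
\]
The first integral is positive. Hence $\Im(Z/Y)>0$ on $\mathbb C^+$, and all zeros of $Y$ are real and nonpositive. The function $Y$ has order $1/2$ and equals $e^{-t/2}$ at $w=0$, so Hadamard's theorem gives \eqref{Prod}. The product is infinite, because $Y$ grows faster than any polynomial as $w\to+\infty$. Finally, \eqref{Sys} gives $\partial_t(YZ'-ZY')=Y^2$, which proves \eqref{Wr}.
\end{proof}

The function
\[
\mu(w):=\frac{wY'(w)}{Y(w)}=\sum_{j\ge1}\frac{w}{\lambda_j+w}
\]
is strictly increasing on $(-\lambda_1,\infty)$, with $\mu(0)=0$ and $\mu(\lambda_1)>1/2$. Let $w_t\in(0,\lambda_1)$ be the solution of $\mu(w_t)=1/2$. Since $X'=(1-2\mu)/Y^2$, the function $X$ increases from $-\infty$ to $X(w_t)$ on $(-\lambda_1,w_t]$ and decreases on $[w_t,\infty)$. We put
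\begin{equation}\label{Lam}
\Lambda_t:=\frac1{X(w_t)}=\min_{c>1}\frac{4}{c^2-1}\left(\cosh\frac{tc}2-\frac1c\sinh\frac{tc}2\right)^2 .
\end{equation}
Using principal logarithms, we also define
\[
F(w):=t+\log w-2\sum_{j\ge1}\log\left(1+\frac w{\lambda_j}\right),\qquad w\in\mathbb C^+,
\]
so that $e^F=X$.

\begin{lem}\label{LemW}
The function $F$ is injective. The inverse of $X$ near the origin extends to a holomorphic function $W$ on $\mathbb C\setminus[1/\Lambda_t,\infty)$, with $|W|<\lambda_1$ and $W(\bar x)=\overline{W(x)}$. The restriction of $W$ to $\mathbb C^+$ extends continuously to $(1/\Lambda_t,\infty)$. On this half-line, $W(x+i0)\in\mathbb C^+$ and $F(W(x+i0))=\log x$.
\end{lem}

\begin{proof}
On the convex strip $0<\Im\tau<\pi$, the derivative of $\tau\mapsto F(e^\tau)$ is $1-2\mu(e^\tau)$, which has negative imaginary part. Integrating it along segments shows that $F$ is injective.

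Let $\Omega:=\{w\in\mathbb C^+:\Im F(w)>0\}$. Since
\begin{equation}\label{ImF}
\Im F(w)=\arg w-2\sum_{j\ge1}\arg(\lambda_j+w)<\pi,
\end{equation}
$X$ maps $\Omega$ injectively into $\mathbb C^+$. If $w\in\mathbb C^+$ and $|w|\ge\lambda_1$, then $2\arg(\lambda_1+w)\ge\arg w$. Hence $\Omega\subset\{|w|<\lambda_1\}$.

Let $w_0\in(-\lambda_1,w_t)$. As $X'(w_0)>0$, the local inverse of $X$ at $w_0$ sends the points of $\mathbb C^+$ close to $X(w_0)$ to points $w\in\mathbb C^+$ close to $w_0$. For such $w$, the sum in \eqref{ImF} is small, so $|\Im F(w)|<\pi$. Together with $e^{F(w)}\in\mathbb C^+$, this forces $w\in\Omega$. In particular, $\Omega$ is not empty.

A boundary point of $\Omega$ is either real or satisfies $\Im F=0$. In both cases, the meromorphic function $X$ sends it to $\mathbb R\cup\{\infty\}$. Since $\Omega$ is bounded, the open set $X(\Omega)$ is therefore also closed in $\mathbb C^+$, and so equals $\mathbb C^+$. Let $W:\mathbb C^+\to\Omega$ be the inverse of $X$. By the previous paragraph, $W$ agrees with the local inverses along $X((-\lambda_1,w_t))=(-\infty,1/\Lambda_t)$. It thus extends by reflection to the slit plane, with $W(0)=0$ and $|W|<\lambda_1$.

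Finally, let $x_0>1/\Lambda_t$, and let $w$ be a limit point of $W(x)$ as $x\to x_0$ in $\mathbb C^+$. Then $|w|\le\lambda_1$ and $X(w)=x_0$. Now $X\le1/\Lambda_t$ on $(-\lambda_1,\lambda_1]$, and $-\lambda_1$ is a pole, so $w\in\mathbb C^+$. Passing to the limit in $F(W(x))=\log x$ gives $F(w)=\log x_0$. Hence $F^{-1}\circ\log$ is holomorphic near $x_0$ and provides the required extension.
\end{proof}

For $0<s<\Lambda_t$, let $\omega_t(s)$ be the unique solution in $\mathbb C^+$ of $F(\omega)=-\log s$. Define
\[
p_t(s):=\frac1\pi\,\Im\,\frac{Z(\omega_t(s))}{Y(\omega_t(s))},\qquad
q_t(s):=\frac{\Im\sqrt{\omega_t(s)}}{\pi\sqrt s},
\]
with the principal square root. The passage from Pick functions to moment sequences used below is classical; see Liu and Pego \cite{LP} for its application to the Fuss-Catalan numbers.

\begin{thrm}\label{Mom}
For every $t>0$, the functions $p_t$ and $q_t$ are continuous, strictly positive and integrable on $(0,\Lambda_t)$. For all $n\ge0$,
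\[
g_{n+1}(u_t)=(-1)^n\int_0^{\Lambda_t}s^np_t(s)\,ds,\qquad
h_n(u_t)=(-1)^n\int_0^{\Lambda_t}s^nq_t(s)\,ds .
\]
\end{thrm}

\begin{proof}
Continuity and positivity follow from Lemmas \ref{LemY} and \ref{LemW}. By \eqref{ParBM}, the two generating series extend to the slit plane as $\Gamma:=(Z/Y)\circ W$ and $\Delta:=Y\circ W$. We have $Y(W(x))^2=W(x)/x$, the function $W$ is bounded, and $Z(w)^2/w$ is entire. Consequently, on the whole slit plane,
\[
|\Gamma(x)|\le C_t|x|^{1/2},\qquad |\Delta(x)|\le C_t|x|^{-1/2},
\]
for some constant $C_t$. We may thus deform the contour in Cauchy's formula onto the two sides of the slit. For $n\geq0$, this gives the absolutely convergent integrals
\[
[x^{n+1}]\Gamma=\frac1\pi\int_{1/\Lambda_t}^\infty\frac{\Im\Gamma(x+i0)}{x^{n+2}}\,dx,\qquad
[x^{n}]\Delta=\frac1\pi\int_{1/\Lambda_t}^\infty\frac{\Im\Delta(x+i0)}{x^{n+1}}\,dx .
\]
Put $x=1/s$. The first formula of the theorem follows at once. For the second, write $\omega=\omega_t(s)$ and note that $Y(\omega)^2=s\omega$. Since $\Im F(\omega)=0$, formulas \eqref{Prod} and \eqref{ImF} give $\arg Y(\omega)=\frac12\arg\omega$. Thus $\Delta(1/s+i0)=\sqrt{s\omega}$, as required.
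\end{proof}

\begin{remark}
The series $G$ and $h$ of $u_t$ therefore have radius of convergence exactly $1/\Lambda_t$. The Hankel matrices of the sequences $(|g_{n+1}(u_t)|)_{n\geq0}$ and $(|h_n(u_t)|)_{n\geq0}$ are positive definite. Inserting the signs in \eqref{Rec} also shows that $|g_n(u_t)|$ increases strictly from $0$ to $C_{n-1}$ as $t$ runs over $[0,\infty)$.
\end{remark}

\begin{remark}
Among free unitary L\'evy processes, these signs hold at all times only for Brownian motions, up to rotation and change of speed. Indeed, let $(\ell_t)$ satisfy \eqref{LK} and put $a:=2\Pi(\mathbb T)$. Proposition \ref{ProS} gives
\[
g_2(\ell_t)=-1+4e^{-at}-\big(3+2t\,\Re\Psi'(0)\big)e^{-2at}=4t\int_{\mathbb T}(1-\Re z)\,\Pi(dz)+O(t^2).
\]
This is positive for small $t>0$ unless $\Pi$ is carried by $\{1\}$.
\end{remark}

\section{Large-length asymptotics for the free unitary Brownian motion}
We keep the notation of the previous section. Set $\pi_j:=w_t/(\lambda_j+w_t)$ and define $\sigma_t>0$ by
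\[
\sigma_t^2:=(w\partial_w)^2\log Y(t,w)\big|_{w=w_t}=\sum_{j\ge1}\pi_j(1-\pi_j).
\]
Since $\sum_j\pi_j=1/2$, we have $1/4\le\sigma_t^2\le1/2$ for every $t>0$. By \eqref{Prod}, $z\mapsto Y(w_tz)/Y(w_t)$ is the generating function of a sum of independent Bernoulli variables with parameters $\pi_j$. Deriving local limit theorems from real zeros in this way is a classical idea (see \cite{Ben}). Here the two bounds on $\sigma_t$ make the result uniform in time.

\begin{thrm}\label{Asy}
For all $t>0$ and $n\ge1$,
\begin{align*}
g_n(u_t)&=(-1)^{n-1}\,\frac{1+2tw_t}{8\sqrt\pi\,\sigma_t}\,\frac{\Lambda_t^n}{n^{3/2}}\left(1+O\Big(\frac1n\Big)\right),\\
h_n(u_t)&=(-1)^{n}\,\frac{\sqrt{w_t\Lambda_t}}{4\sqrt\pi\,\sigma_t}\,\frac{\Lambda_t^n}{n^{3/2}}\left(1+O\Big(\frac1n\Big)\right).
\end{align*}
The implied constants depend neither on $t$ nor on $n$.
\end{thrm}

\begin{proof}
All constants in this proof are absolute. By \eqref{LI}, \eqref{ParBM} and \eqref{Wr},
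\begin{align*}
(-1)^{n-1}g_n(u_t)&=\frac1n[w^{n-1}]\,I\,Y^{2n-2},\\
(-1)^nh_n(u_t)&=\frac1n[w^{n-1}]\,Y'\,Y^{2n}=\frac1{2n+1}[w^n]\,Y^{2n+1}.
\end{align*}
Introduce the entire functions
\[
\varphi(\theta):=e^{-i\theta/2}\frac{Y(w_te^{i\theta})}{Y(w_t)}=e^{-i\theta/2}\prod_{j\geq1}\big(1+\pi_j(e^{i\theta}-1)\big),\qquad
J(\theta):=\frac{I(w_te^{i\theta})}{I(w_t)}.
\]
Cauchy's formula on the circle $|w|=w_t$ yields
\begin{equation}\label{Cau}
\begin{aligned}
(-1)^{n-1}g_n(u_t)&=\frac{I(w_t)\Lambda_t^{n-1}}{n}\int_{-\pi}^\pi J(\theta)\varphi(\theta)^{2n-2}\,\frac{d\theta}{2\pi},\\
(-1)^{n}h_n(u_t)&=\frac{\sqrt{w_t\Lambda_t}\,\Lambda_t^{n}}{2n+1}\int_{-\pi}^\pi e^{i\theta/2}\varphi(\theta)^{2n+1}\,\frac{d\theta}{2\pi}.
\end{aligned}
\end{equation}

We first bound the integrands uniformly in $t$. For $w>0$, \eqref{Sys} and \eqref{Wr} give $\partial_t(Y'/Y)=(Z/Y)'\ge0$. Hence $w_tY'(s,w_t)/Y(s,w_t)\le1/2$ for $0<s\le t$. The product formula at time $s$ then implies
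\[
|Y(s,w_te^{i\theta})|\le Y(s,w_t)\exp\big(|e^{i\theta}-1|/2\big),\qquad\theta\in\mathbb C .
\]
So $\varphi$ and $J$ are bounded by an absolute constant on the disc $|\theta|\le4$. We have $\varphi(0)=1$ and $\varphi'(0)=0$. Cauchy's estimates therefore give, on a disc of absolute radius,
\[
\log\varphi(\theta)=-\sigma_t^2\theta^2/2+\tau_t\theta^3+O(|\theta|^4),\qquad \tau_t=O(1).
\]
For real $\theta\in[-\pi,\pi]$, we also have
\[
|\varphi(\theta)|^2=\prod_{j\geq1}\big(1-4\pi_j(1-\pi_j)\sin^2(\theta/2)\big)\le e^{-\sin^2(\theta/2)}\le e^{-\theta^2/\pi^2}.
\]

Let $K(\theta)$ stand for $J(\theta)$ or $e^{i\theta/2}$. We claim that
\begin{equation}\label{LLT}
\int_{-\pi}^\pi K(\theta)\varphi(\theta)^m\,\frac{d\theta}{2\pi}=\frac{1+O(1/m)}{\sigma_t\sqrt{2\pi m}},\qquad m\ge1.
\end{equation}
Since the integrand is bounded, we may assume that $m$ exceeds an absolute constant. The range $|\theta|\ge m^{-1/3}$ contributes $O(\exp(-m^{1/3}/(2\pi^2)))$. On the remaining range,
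\[
K(\theta)\varphi(\theta)^m=e^{-m\sigma_t^2\theta^2/2}\Big(1+K'(0)\theta+m\tau_t\theta^3+O(\theta^2+m\theta^4+m^2\theta^6)\Big).
\]
The odd terms integrate to zero, and the error term integrates to $O(m^{-3/2})$. The Gaussian integral gives the main term, up to an exponentially small tail. This proves \eqref{LLT}.

It remains to compute $I(w_t)$. Put $D:=\dot Y/Y=Z/Y-1/2$. The identities \eqref{Dict} hold for all $c>1$, and they give
\[
X=\frac{c^2\xi}{(1+\xi)^2},\qquad D=\frac c2\,\frac{\xi-1}{\xi+1},\qquad D^2=w+\frac14-X.
\]
Since $\partial_c\log\xi=t+1/(2w)$, it follows that
\[
\partial_c\log X=\frac2c\left(1-D\,\frac{1+2tw}{2w}\right).
\]
The condition $X'(w_t)=0$ thus yields $D(w_t)=2w_t/(1+2tw_t)$, and also $2D(w_t)D'(w_t)=1$. By \eqref{Wr},
\[
I(w_t)=Y(w_t)^2D'(w_t)=\frac{\Lambda_t(1+2tw_t)}4 .
\]
Substituting this value and \eqref{LLT} in \eqref{Cau} proves the theorem. For $g_1$, where the exponent of $\varphi$ is zero, the assertion follows from the bound on $J$.
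\end{proof}

\begin{remark}
Differentiating the minimum in \eqref{Lam} gives $\frac{d}{dt}\log\Lambda_t=2D(w_t)>0$. As $t\to0$, we have $Y(t,r^2/t^2)\to\cosh r$ locally uniformly in $r>0$. Since the function minimized is unimodal,
\[
\lim_{t\to0}\frac{\Lambda_t}{t^2}=\min_{r>0}\frac{\cosh^2r}{r^2}.
\]
As $t\to\infty$, Theorem \ref{Haar} below shows that $\Lambda_t=4-16e^{-t}+O(e^{-3t/2})$.
\end{remark}

\section{Unitaries with small trace and the Gumbel cutoff}
We return to a general unitary $u$ and write $m_k:=\phi(u^k)$. We saw that its alternating cumulants take their Haar values when $m_1=0$. The next result is a quantitative version of this fact, valid for all lengths at once. It assumes nothing about the moments of order three and higher.

\begin{thrm}\label{Haar}
For every $\delta\in(0,1)$, there exists $\varepsilon_0>0$ with the following property. Let $u$ be a unitary with $|m_2|\le1-\delta$ and $\varepsilon:=|m_1|\le\varepsilon_0$. Then there is $\Lambda=\Lambda(u)>0$ such that, for all $n\ge1$,
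\begin{align*}
g_n(u)&=(-1)^{n-1}C_{n-1}\,(\Lambda/4)^n\,\big(1+O(\varepsilon^2)\big),\\
h_n(u)&=(-1)^nC_n\,m_1\,(\Lambda/4)^n\,\big(1+O(\varepsilon+|m_2|)\big).
\end{align*}
Moreover,
\[
\frac\Lambda4=1-4|b|^2+O(\varepsilon^3),\qquad b:=\frac{m_1+m_2\overline{m_1}}{1-|m_2|^2}.
\]
The implied constants depend only on $\delta$.
\end{thrm}

The proof requires continuing $H$ and $A$ beyond the unit circle. For this we use the fixed-point description of multiplicative subordination due to Belinschi and Bercovici \cite{BB}, deriving the equations we need from \eqref{HA}.

\begin{lem}\label{LemC}
Assume $|m_2|\le1-\delta$, and let $\varepsilon=|m_1|>0$ be small enough in terms of $\delta$. Then $H$ and $A$ extend holomorphically to $|\xi|<1+\delta$. Uniformly on this disc,
\[
H=1+O(\varepsilon^2),\qquad A=m_1\big(1+O(\varepsilon+|m_2|)\big).
\]
Furthermore, $H(1)=1+2|b|^2+O(\varepsilon^3)$.
\end{lem}

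\begin{proof}
Since $\Re(1+2\psi_u)>0$ in the unit disc, the Schwarz lemma shows that
\[
f(z):=\frac{\psi_u(z)}{z(1+\psi_u(z))}=m_1+(m_2-m_1^2)z+\cdots
\]
is holomorphic and bounded by $1$ there. Hence, for $|z|\le1/2$,
\begin{equation}\label{Schur}
f(z)=m_1+m_2z+O(\varepsilon^2+|z|^2),\qquad f'(z)=m_2+O(\varepsilon^2+|z|).
\end{equation}
Let $\mathscr D$ be the closed disc of radius $4\varepsilon/\delta^2$ centered at $0$. For small $\varepsilon$, we have $(1+\delta)|f'|\le1-\delta^2/2$ on $\mathscr D$. It follows that, on $\mathscr D$,
\[
(1+\delta)|f|\le2\varepsilon+\Big(1-\frac{\delta^2}2\Big)\frac{4\varepsilon}{\delta^2}=\frac{4\varepsilon}{\delta^2}.
\]
Thus, for $|\xi|<1+\delta$, the map
\[
(\alpha,\beta)\mapsto\big(\xi\bar f(\beta),\,\xi f(\alpha)\big)
\]
is a contraction of $\mathscr D\times\mathscr D$ for the maximum norm. Its unique fixed point $(\alpha(\xi),\beta(\xi))$ is a uniform limit of iterates, so it is holomorphic in $\xi$.

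For $\xi$ near $0$, let $\zeta$ be as in \eqref{HA}. By \eqref{Str}, we have $f(\psi_u^{-1}(\zeta))=1/S(\zeta)$ and $\bar f(\psi_{u^\star}^{-1}(\zeta))=1/\bar S(\zeta)$. The second identity in \eqref{HA} then shows that $(\psi_u^{-1}(\zeta),\psi_{u^\star}^{-1}(\zeta))$ is the fixed point. In particular, $\alpha f(\alpha)=\zeta/(1+\zeta)$, and \eqref{HA} becomes
\[
H=\frac{1+\alpha f(\alpha)}{1-\alpha f(\alpha)},\qquad A=\frac{f(\alpha)}{1-\alpha f(\alpha)}.
\]
Both $\alpha$ and $f(\alpha)$ are $O(\varepsilon)$ on $|\xi|<1+\delta$. So these formulas provide the extensions, and the two uniform estimates follow from \eqref{Schur}.

At $\xi=1$, the pair $(\overline\beta,\overline\alpha)$ is also a fixed point, whence $\alpha=\overline\beta$. Then $\beta=m_1+m_2\overline\beta+O(\varepsilon^2)$. Combining this equation with its conjugate gives $\beta=b+O(\varepsilon^2)$. Therefore $\alpha f(\alpha)=|\beta|^2=|b|^2+O(\varepsilon^3)$, which gives the value of $H(1)$.
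\end{proof}

\begin{proof}[Proof of Theorem \ref{Haar}]
If $\varepsilon=0$, take $\Lambda=4$. Otherwise, set
\[
\Phi_0(\xi):=\frac{(1+\xi)^2}{\xi},\qquad \Phi:=\frac{\Phi_0}{H^2}.
\]
By Lemma \ref{LemC} and Cauchy's estimates, $\Phi-\Phi_0$ and its first two derivatives are $O(\varepsilon^2)$ on the annulus $||\xi|-1|\le\delta/2$. The function $\Phi$ is real on the real axis, while $\Phi_0'(1)=0$ and $\Phi_0''(1)=2$. So $\Phi'$ has a real zero $r=1+O(\varepsilon^2)$. Define $\Lambda:=\Phi(r)$. Then
\[
\Lambda=\Phi(1)+O(\varepsilon^4)=\frac4{H(1)^2}+O(\varepsilon^4),
\]
and the expansion of $\Lambda$ follows from the lemma.

For $|\theta|\le\pi$, put
\[
\chi(\theta):=\frac{\Phi(re^{i\theta})}{\Lambda},\qquad \chi_0(\theta):=\frac{\Phi_0(e^{i\theta})}4=\cos^2\frac\theta2 .
\]
The difference $\chi-\chi_0$ vanishes at $0$ together with its derivative, and its second derivative is $O(\varepsilon^2)$. Hence $\chi-\chi_0=O(\varepsilon^2\theta^2)$. Since $\chi_0\le e^{-\theta^2/4}$, both $|\chi|$ and $\chi_0$ are at most $e^{-\theta^2/8}$ on $[-\pi,\pi]$ when $\varepsilon_0$ is small. Therefore $\int_{-\pi}^{\pi}|\chi|^nd\theta=O(n^{-1/2})$, and
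\begin{equation}\label{L1}
\int_{-\pi}^\pi|\chi^n-\chi_0^n|\,d\theta=O\left(n\varepsilon^2\int_{-\pi}^\pi\theta^2e^{-(n-1)\theta^2/8}\,d\theta\right)=O(\varepsilon^2n^{-1/2}).
\end{equation}

Now write the coefficients in Theorem \ref{Main} as integrals over $\xi=re^{i\theta}$:
\begin{align*}
g_n(u)&=\frac{(-1)^{n-1}\Lambda^n}{2(2n-1)}\int_{-\pi}^\pi H(\xi)\,\chi(\theta)^n\,\frac{d\theta}{2\pi},\\
h_n(u)&=\frac{(-1)^n\Lambda^n}{2n+1}\int_{-\pi}^\pi\frac{(1+\xi)B(\xi)}{H(\xi)}\,\chi(\theta)^n\,\frac{d\theta}{2\pi}.
\end{align*}
On this circle, the lemma and Cauchy's estimate for $A'$ give
\[
H=1+O(\varepsilon^2),\qquad \frac{(1+\xi)B}{H}=m_1\big(1+e^{i\theta}+O(\varepsilon+|m_2|)\big).
\]
Finally,
\[
\int_{-\pi}^\pi\chi_0^n\,\frac{d\theta}{2\pi}=\frac1{4^n}\binom{2n}n,\qquad
\int_{-\pi}^\pi(1+e^{i\theta})\chi_0^n\,\frac{d\theta}{2\pi}=\frac1{4^n}\binom{2n+1}n,
\]
and both numbers are at least $1/(2\sqrt n)$. We conclude by \eqref{L1} and \eqref{Cat}.
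\end{proof}

\begin{cor}\label{Gum}
Let $(\ell_t)_{t\ge0}$ be a free unitary L\'evy process as in \eqref{LK}, with $a:=2\Pi(\mathbb T)>0$. Fix $y\in\mathbb R$ and let $t_n:=(\log(4n)+y)/a$. Then
\[
\lim_{n\to\infty}\frac{g_n(\ell_{t_n})}{(-1)^{n-1}C_{n-1}}=\lim_{n\to\infty}\frac{h_n(\ell_{t_n})}{(-1)^nC_n\,\phi(\ell_{t_n})}=\exp(-e^{-y}).
\]
The free unitary Brownian motion has $a=1$.
\end{cor}

\begin{proof}
Expanding \eqref{Str} at the origin gives
\[
\phi(\ell_t)=e^{-t\Psi(0)},\qquad \phi(\ell_t^2)=\phi(\ell_t)^2\big(1-t\Psi'(0)\big).
\]
For $u=\ell_{t_n}$, we thus have $4n\varepsilon^2=e^{-y}$ and $m_2\to0$. Theorem \ref{Haar} applies with $\delta=1/2$ when $n$ is large. Since $|b|=\varepsilon(1+O(|m_2|))$ and $n\varepsilon^3\to0$, we get $n\log(\Lambda/4)\to-e^{-y}$. Both limits follow.
\end{proof}

\begin{remark}
Theorem \ref{Haar} fails for $\delta=0$. Take a self-adjoint unitary $u$ with $\phi(u)=\varepsilon\in(0,1)$. Then $m_2=1$ and
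\[
R_u(z)=\frac{\sqrt{1+4\varepsilon z+4z^2}-1}{2},\qquad G(z^2)=\frac{R_u(z)+R_u(-z)}2 .
\]
The series $-G(-x)=\sum_{n\geq1}(-1)^{n-1}g_n(u)x^n$ has radius of convergence $1/4$ and is regular at $x=1/4$. By Pringsheim's theorem, its coefficients change sign infinitely often, however small $\varepsilon$ is. In contrast, the estimate in Theorem \ref{Haar} would make them all positive for small $\varepsilon$.
\end{remark}

\end{document}
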